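# SHADOWTRACK: DIMENSION-FREE TRACKING OF GRADIENT COVERAGE, AND WHY IT NEEDS RANDOMNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank fine-tuning methods such as GrabLoRA maintain a left and a right subspace, and are judged by how much of the gradient this pair covers. We study two questions: Can an online tracker cover arbitrary gradients as well as the best *rotating* pair chosen in hindsight, without rotating much more? If so, *what does it take*? We introduce ShadowTrack, a randomized tracker of exactly the comparator's rank. On every fixed stream, it matches the comparator's uncovered energy up to an $\varepsilon$ fraction of the comparator's total cost. For fixed rank and $\varepsilon$, it rotates at most a polylogarithmic factor times that cost. The bounds do not depend on the matrix dimensions and need no eigengap, noise model or drift bound. We then show that the qualifications are necessary, even for trackers of larger rank. Over $T$ rounds at rank $r\ge2$, every deterministic tracker loses a factor $\Omega(T^{1-1/r})$, and every randomized tracker loses $\Omega(\log T/\log\log T)$. The constant in a dimension-free polylogarithmic bound must be exponential in $r$.

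## 1 INTRODUCTION

Low-rank adaptation (Hu et al., 2021) confines a weight update to a few directions. GrabLoRA (Anonymous, 2026) observes that the useful directions rotate during training, and follows them with two rank-$r$ projectors $P$ and $Q$. Of a gradient $Y$, its update uses $PY+YQ-PYQ$ and discards $(I-P)Y(I-Q)$. The retained fraction is called *coverage*. The accompanying theorem bounds the discarded part by the product of the two subspace errors. It assumes an exactly low-rank population gradient, an eigengap, and small perturbations.

Without these assumptions, good coverage is a different goal from finding principal subspaces. A gradient $ab^\top$ is fully covered as soon as $a$ lies in the left subspace *or* $b$ lies in the right one. If gradients alternate between $ub_t^\top$ and $a_tv^\top$, their singular vectors may turn by a right angle at every step, yet the frozen pair $(u,v)$ covers all of them. A tracker must therefore decide online which side is responsible for what. The natural benchmark is the best rotating pair, chosen with knowledge of the whole stream. This raises the question:

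*Can an online tracker match that pair in coverage while rotating comparably little, regardless of the size of the weight matrix?*

We show that it can, and that it must be randomized to do so.

**Roadmap and contributions.**

- **Sparse shadows.** Every rotating subspace can be replaced, at small cost, by one that always lies in the span of polylogarithmically many fixed or already observed vectors (Theorem 5.1).
- **A dimension-free tracker.** ShadowTrack (Section 4) competes with every rotating pair at the same rank (Theorem 5.2).
- **Limits.** No deterministic rule has such a guarantee, including GrabLoRA's subspace update with any tuning. Growth with the horizon and exponential growth with the rank are also unavoidable (Theorem 5.3).

## 2 RELATED WORK

**Subspace tracking.** Grassmannian trackers such as GROUSE (Balzano et al., 2010) estimate one latent subspace. Online PCA provides additive regret bounds against fixed or changing subspaces (Nie et al., 2013; Yuan & Lamperski, 2019), recently with low-rank training in view (Luo et al., 2026). Woodruff & Zhou (2026) bound the movement needed to approximate every prefix of a stream. These losses are linear in one projector, whereas coverage couples two.

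**Competitive analysis.** Our problem is a metrical task system (Borodin et al., 1992). On $N$ points the randomized ratio is $O(\log^2N)$ (Bubeck et al., 2019), even with 1-competitive service cost (Coester & Lee, 2019). On a net of the Grassmannian in $\mathbb R^d$, this gives a bound of order $(dr\log T)^2$, the best earlier guarantee we know for coverage. For convex costs the ratio is linear in the dimension (Argue et al., 2020a; Sellke, 2020; Christianson, 2026). Dimension-free bounds exist for well-conditioned or low-dimensional convex costs (Argue et al., 2020b). The either-or structure of coverage is closer to generalized server problems (Sitters & Stougie, 2006) and to multiserver convex chasing, which can have unbounded ratio (Bubeck et al., 2021).

**Tools from earlier work.** For a static subspace, a few data points span a near-optimal solution (Deshpande et al., 2006). Theorem 5.1 is a moving and causal counterpart. Its proof uses the finiteness principle of Fefferman & Shvartsman (2018), the Kalman filter, and importance sampling. Our truncation lemma is a two-sided form of an argument of Cohen et al. (2015). Our tree algorithm combines ideas of Bartal et al. (1997), Herbster & Warmuth (1998), Blum & Burch (2000) and Bartal & Mendel (2004). Two of our lower bounds embed known hard instances: recursive random task sequences (Bartal et al., 2006; Bubeck et al., 2023) and hypercube faces (Friedman & Linial, 1993).

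## 3 COVERAGE UNDER ROTATION

**Setting.** A *state* $z=(P,Q)$ is a pair of rank-$r$ orthogonal projectors on $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$. The initial state $z_0$ is given. In round $t=1,\dots,T$, the tracker sees a nonempty batch of matrices $Y_{t,i}\in\mathbb R^{d_1\times d_2}$ and then chooses $z_t$. The stream contains at most $n$ matrices, where $n\ge2$ is known. Put

$$\ell_t(z)=\sum_i\|(I-P)Y_{t,i}(I-Q)\|_F^2,\qquad \operatorname{dist}(z,z')=\|P-P'\|_F+\|Q-Q'\|_F .$$

For a single gradient $Y$, squared coverage equals $1-\ell_t/\|Y\|_F^2$. For a path of states, define

$$\mathrm{Miss}=\sum_t\ell_t(z_t),\qquad \mathrm{Rot}=\sum_t\operatorname{dist}(z_t,z_{t-1}),\qquad \mathrm{Cost}=\mathrm{Miss}+\mathrm{Rot}.$$

Let $\mathrm{OPT}$ be the least cost of a path from $z_0$. A weight on rotation can be absorbed by rescaling the gradients. We do not square distances, since a comparator could then cross the manifold almost for free in small steps.

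A stream is *fixed* if it does not depend on the tracker's random choices. An example is the gradient sequence of a separate full fine-tuning run.

**Why the product of errors is an obstacle.** Let $r=1$, and let $P,Q$ project onto $(1,a)$ and $(1,b)$. Up to a bounded factor, a $2\times2$ gradient can have loss equal to the square of any biaffine function of $(a,b)$. Suppose the tracker is at $(\alpha,0)$ and a heavy gradient demands $(a-\alpha)b=\rho^2$. The tracker must move by about $\rho$. A comparator whose $a$ is far from $\alpha$ only needs to move $b$ by about $\rho^2$. A stream that knows the tracker's position can thus penalize that position and almost no other. Appendix C turns this observation into lower bounds.

## 4 METHOD

ShadowTrack builds candidate states from past gradients and randomizes among them at all distance scales. Fix $\varepsilon\in(0,\frac12]$.

**Truncation.** Replace each gradient by its *head*, the truncated SVD of rank $k_0=2r+\lceil18r/\varepsilon^2\rceil$. Let $\hat\ell_t$ be the loss of the heads.

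**Candidates.** Theorem 5.1 supplies a number $s_*$ and a base subspace on each side. For every choice of at most $s_*$ heads from rounds $1,\dots,t$, add their column spaces to the left base subspace. Do the same on the right with row spaces. For every resulting pair of spaces, fix a smallest $n^{-3}$-net of the states supported in that pair. Let $\mathcal C_t$ be the union of these nets and $\mathcal C_0=\{z_0\}$. A candidate is scored by

$$f_t(c)=\min_z\{\hat\ell_t(z)/\lambda+2\operatorname{dist}(c,z)\},\tag{1}$$

where $\lambda=\lambda(r,\varepsilon,n)$ is specified in Appendix B.3.

**Multiscale weights.** Let $\Delta_j=2^{1-j}\sqrt{2r}$, and let $L$ be least with $\Delta_L\le n^{-3}$. A *node* of depth $j\le L$ is a sequence of candidates $(c^0=z_0,c^1,\dots,c^j)$ with $\operatorname{dist}(c^i,c^{i+1})\le\Delta_i$. Its children extend it by one entry.

Each internal node $v$ holds a distribution $p^v$ on its children. When $v$ first appears, $p^v$ is concentrated on the child that repeats its last entry. For a leaf, let $\mu^v$ be the point mass at its last entry. Otherwise put $\mu^v=\sum_wp^v(w)\mu^w$. With $W_1$ the transport distance, the cost of $v$ in round $t$ is

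$$k_t^v=\mathbb E_{c\sim\mu_t^v}f_t(c)+W_1(\mu_{t-1}^v,\mu_t^v).$$

Let $N$ be an a priori bound on $|\mathcal C_T|$, and set $\alpha=n^{-3}$, $\beta=\varepsilon/(2L)$, $\eta_j=\beta/(4\Delta_j)$. A node of depth $j$ updates by

$$p_t^v(w)\ \propto\ \big[(1-\alpha)p_{t-1}^v(w)+\alpha/N\big]e^{-\eta_jk_t^w}.\tag{2}$$

**Algorithm 1** ShadowTrack. Set $c_0=z_0$. For $t=1,\dots,T$:

1. Truncate the new gradients, and enlarge the candidate set and the tree.
2. Apply Equation 2 from the leaves upward.
3. Draw $c_t$ given $c_{t-1}$ from an optimal coupling of $\mu_{t-1}^{\rm root}$ and $\mu_t^{\rm root}$.
4. Play a minimizer $z_t$ of Equation 1 at $c=c_t$.

## 5 THEORY

**Notation.** The symbol $\Lambda$ denotes a quantity of the form $C_r(\varepsilon^{-1}\log 2n)^c$, where $C_r$ depends only on $r$ and $c$ is absolute. Its value may change between occurrences. It never depends on the dimensions or the data.

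**Theorem 5.1 (Shadowing).** *Let $P_0$ be a rank-$r$ projector on $\mathbb R^d$. There are a number $s_*\le\Lambda$ and a base subspace $E_*\supseteq\operatorname{range}P_0$ of dimension at most $\Lambda$, depending only on $P_0,\varepsilon,n$, with the following property. Take any rank-$r$ projectors $P_1,\dots,P_T$ and matrices $Z_1,\dots,Z_T$ with $d$ rows, where $T\le n$. Put*

$$S=\sum_t\|(I-P_t)Z_t\|_F^2,\qquad M=\sum_t\|P_t-P_{t-1}\|_F .$$

*Then there are rank-$r$ projectors $P_0'=P_0,P_1',\dots,P_T'$ such that:*

1. *$\operatorname{range}P_t'$ lies in the span of $E_*$ and at most $s_*$ columns of $Z_1,\dots,Z_t$;*
2. *$\sum_t\|(I-P_t')Z_t\|_F^2\le S+\varepsilon(S+M)$;*
3. *$\sum_t\|P_t'-P_{t-1}'\|_F\le\Lambda(S+M)$.*

The proof is in Appendix A. Informally, a comparator gains little from directions that cannot be named by a few past gradients.

**Theorem 5.2 (Tracking).** *For every fixed stream and every path $z^*$ from $z_0$, ShadowTrack, run with $\varepsilon$ divided by an absolute constant, satisfies*

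$$\mathbb E\,\mathrm{Miss}\le\mathrm{Miss}(z^*)+\varepsilon\big(\mathrm{Cost}(z^*)+1/n\big),\qquad \mathbb E\,\mathrm{Rot}\le\Lambda\big(\mathrm{Cost}(z^*)+1/n\big).$$

The proof is in Appendix B.

**Theorem 5.3 (Limits).** *Let a possibly randomized tracker use projectors of rank up to $R\ge r$, while $\mathrm{OPT}$ uses rank $r$. Let $d_1,d_2$ be large enough in terms of $R$. In each case below, for every integer $E\ge1$ there is a random stream of $ET$ rounds, with at most $r+1$ gradients per round, on which*

$$\mathbb E\,\mathrm{Cost}=\Omega(E),\qquad \mathbb E\,\mathrm{OPT}=O(E/\Gamma).$$

*The implied constants are absolute.*

- *(a) The stream may observe the tracker's past states, and $T$ is large. Here $\Gamma=T^{1-1/r}$ for $r\ge2$, and $\Gamma=\sqrt T/\log T$ for $r=1$.*
- *(b) The stream is fixed, $r\ge2$, and $T$ is large. Here $\Gamma=\log T/\log\log T$.*
- *(c) The stream is fixed and $r\ge2$. Here $\Gamma=2^{r/2}$, for some $T=2^{O(r^2)}$.*

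The proof is in Appendix C. A deterministic tracker can be simulated in advance, so part (a) applies to it on fixed streams. This is close to the worst possible ratio, since minimizing $\ell_t(z)+\operatorname{dist}(z,z_0)$ in each round costs at most $2T\cdot\mathrm{OPT}$. For each fixed $r\ge2$, the best dimension-free ratio against $\mathrm{OPT}+1/n$ is therefore $(\log n)^{\Theta(1)}$ with randomness and $n^{\Theta(1)}$ without it. Part (c) forces $C_r\ge2^{r/2}/r^{O(1)}$ in Theorem 5.2.

## 6 DISCUSSION

On a fixed stream, coverage can be tracked with no latent model, eigengap or extra rank. A stream that reacts to the tracker defeats every method. A competitive guarantee for closed-loop training must therefore use some structure of the training loss.

**Limitations and future work.** ShadowTrack establishes what is possible and is not a practical optimizer. It stores the stream and maintains quasi-polynomially many nodes. We have not determined the exponent of the logarithm, and $C_r$ inherits an unspecified constant from the finiteness principle. The lower bounds use adversarial gradients of large norm, and we do not show that a natural training loss produces them.

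## REFERENCES

Anonymous. GrabLoRA: A Grassmannian framework for tracking gradient subspace rotation in LoRA. Submitted to ICLR 2027, 2026.

C. J. Argue, A. Gupta, G. Guruganesh, Z. Tang. Chasing convex bodies with linear competitive ratio. *SODA*, 2020a.

C. J. Argue, A. Gupta, G. Guruganesh. Dimension-free bounds for chasing convex functions. *COLT*, 2020b.

L. Balzano, R. Nowak, B. Recht. Online identification and tracking of subspaces from highly incomplete information. arXiv:1006.4046, 2010.

Y. Bartal, A. Blum, C. Burch, A. Tomkins. A polylog(n)-competitive algorithm for metrical task systems. *STOC*, 1997.

Y. Bartal, B. Bollobás, M. Mendel. Ramsey-type theorems for metric spaces with applications to online problems. *JCSS*, 2006.

Y. Bartal, M. Mendel. Multiembedding of metric spaces. *SIAM J. Comput.*, 2004.

A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.

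A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *JACM*, 1992.

S. Bubeck, C. Coester, Y. Rabani. The randomized k-server conjecture is false! *STOC*, 2023.

S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SODA*, 2019.

S. Bubeck, Y. Rabani, M. Sellke. Online multiserver convex chasing and optimization. *SODA*, 2021.

N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

C. Coester, J. R. Lee. Pure entropic regularization for metrical task systems. *COLT*, 2019.

M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.

A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

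C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *GAFA*, 2018.

J. Friedman, N. Linial. On convex body chasing. *Discrete Comput. Geom.*, 1993.

M. Herbster, M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.

X. Luo et al. Ori: Drift-aware streaming k-PCA for very low-rank LLM training. arXiv:2610.22794, 2026.

J. Nie, W. Kotłowski, M. K. Warmuth. Online PCA with optimal regrets. arXiv:1306.3895, 2013.

M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.

R. Sitters, L. Stougie. The generalized two-server problem. *JACM*, 2006.

D. P. Woodruff, S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.

J. Yuan, A. Lamperski. Online adaptive principal component analysis and its extensions. arXiv:1901.07687, 2019.

## A PROOF OF SHADOWING

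In this appendix, $C$ denotes constants depending only on $r$, and $\Pi_E$ is the orthogonal projector onto $E$. Put $B=S+M$. If $B=0$, take $P_t'=P_0$, so assume $B>0$. Pad with zero columns and repeated projectors so that every $Z_t$ has a column and $T=2^J-1$, with $J=O(\log n)$.

Aligning principal vectors gives orthonormal frames $U_t$ of $P_t$ with $\|U_t-U_{t-1}\|_F\le\|P_t-P_{t-1}\|_F$. Let $\tau_t=\sum_{s\le t}\|P_s-P_{s-1}\|_F$ and $X_t=U_t^\top Z_t$. For a column $y$ of $Z_t$, write $x_y=U_t^\top y$ and $e_y=\|(I-P_t)y\|$.

### A.1 A FEW COLUMNS SUFFICE AT EACH TIME

**Definition A.1 (Uncertainty set).** A path $\zeta_0=0,\zeta_1,\dots,\zeta_t$ in $\mathbb R^r$ is *admissible* if, for all $1\le s\le t$, we have $\|\zeta_s-\zeta_{s-1}\|\le\tau_s-\tau_{s-1}$ and $|\langle\zeta_s,x_y\rangle|\le e_y$ for every column $y$ of $Z_s$. The endpoints of these paths form a compact symmetric convex set $\mathcal B_t$. Let $h_t$ be its support function.

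Directly from the definition, for $s\le t$ and every column $y$ of $Z_t$,

$$h_0=0,\qquad h_t(w)\le h_s(w)+(\tau_t-\tau_s)\|w\|,\qquad h_t(x_y)\le e_y.\tag{A.1}$$

**Theorem A.2 (Fefferman & Shvartsman, 2018).** *There is $\gamma_r\ge1$ with the following property. Assign a nonempty compact convex subset of $\mathbb R^r$ to each point of a finite pseudometric space. If every set of at most $2^r$ points has a 1-Lipschitz selection from the assigned sets, then the whole space has a $\gamma_r$-Lipschitz selection.*

This finite pseudometric form follows from the metric form by increasing distances slightly and using compactness.

**Lemma A.3.** *For each $t$ there is a space $E_t$, spanned by $\operatorname{range}P_0$ and at most $r2^r$ columns from rounds up to $t$, such that $\|(I-\Pi_{E_t})U_tw\|\le Ch_t(w)$ for all $w\in\mathbb R^r$.*

*Proof.* Fix $w\ne0$ and $b>\gamma_rh_t(w)$. Form a pseudometric space from the following points on the real line:

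- a point at $0$, assigned $\{0\}$;
- for each column $y$ of $Z_s$ with $s\le t$, a point at $\tau_s$, assigned $\{\zeta:|\langle\zeta,x_y\rangle|\le e_y\}$;
- a point at $\tau_t$, assigned $\{\zeta:\langle\zeta,w\rangle\ge b\}$.

Intersect all sets with a centered ball of radius at least $1$ that meets the last one. A $\gamma_r$-Lipschitz selection, divided by $\gamma_r$, would be an admissible path with $\langle\zeta_t,w\rangle>h_t(w)$. This is impossible, so some set of at most $2^r$ points has no 1-Lipschitz selection.

Let $E$ be spanned by $\operatorname{range}P_0$ and the columns among these points. For a unit vector $u\perp E$, the path $\zeta_s=U_s^\top u$ is 1-Lipschitz in $\tau_s$ and starts at $0$. For a chosen column $y$ of $Z_s$, it satisfies $|\langle\zeta_s,x_y\rangle|=|\langle u,P_sy-y\rangle|\le e_y$. It must therefore violate the last constraint, so $\langle u,U_tw\rangle<b$. Hence $U_tw$ is within $b$ of $E$. There are finitely many possible $E$, so one of them is within $\gamma_rh_t(w)$ of $U_tw$.

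Apply this to a basis $w_1,\dots,w_r$ consisting of a basis of the kernel of the seminorm $h_t$ and a lifted Auerbach basis of the quotient. Such a basis satisfies $\sum_k|a_k|h_t(w_k)\le r\,h_t(\sum_ka_kw_k)$. Let $E_t$ be the sum of the resulting spaces. ∎

### A.2 GLUING THE ESTIMATES

The spaces $E_t$ may change abruptly, so projecting $U_t$ onto them could produce a long path. To prevent this, we first bound how quickly uncertainty shrinks.

**Lemma A.4.** *There is a sequence $\theta_t$ with $\theta_0=0$, $\theta_T\le CM$, and increments at least those of $\tau_t$, such that $h_s(w)\le C\big(h_t(w)+(\theta_t-\theta_s)\|w\|\big)$ for all $s\le t$.*

*Proof.* Define

$$\sigma_j(t)=\min_{\dim V=r-j+1}\ \max_{w\in V,\ \|w\|=1}h_t(w).$$

By Equation A.1, $\sigma_j$ starts at $0$, stays nonnegative, and has total increase at most $M$. Its total variation is thus at most $2M$. Let $\theta_t$ be $\tau_t$ plus the total variations of $\sigma_1,\dots,\sigma_r$ up to time $t$.

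For $\eta>\theta_t-\theta_s$, consider the norms $N_s=h_s+\eta\|\cdot\|$ and $N_t=h_t+\eta\|\cdot\|$. We have $N_t\le2N_s$, and their min-max values satisfy $\sigma_j(s)+\eta\le2(\sigma_j(t)+\eta)$. By John's theorem, these norms are within a factor $\sqrt r$ of $\|L_s\cdot\|$ and $\|L_t\cdot\|$ for invertible matrices $L_s,L_t$. The singular values of these matrices are within the same factor of the min-max values.

Thus $L_tL_s^{-1}$ has norm at most $C$ and absolute determinant at least $1/C$. Its inverse therefore has norm at most $C$, which gives $N_s\le CN_t$. Let $\eta$ decrease to $\theta_t-\theta_s$. ∎

**Lemma A.5 (Coarse shadow).** *There are $d\times r$ matrices $A_t$ with $A_0=U_0$ such that*

$$\sum_t\|(U_t-A_t)X_t\|_F^2\le CJS,\qquad \sum_t\|A_t-A_{t-1}\|_F\le CJM.$$

*The range of $A_t$ lies in the span of $\operatorname{range}P_0$ and at most $CJ$ columns from rounds up to $t$.*

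*Proof.* Let $\mathcal I=[s,s']$ be a dyadic interval in $\{0,\dots,T\}$, and put $|\mathcal I|=\theta_{s'}-\theta_s$. Write $(I-\Pi_{E_s})U_s=\sum_kv_ka_k^\top$, with at most $r$ orthonormal vectors $v_k$. Lemma A.3 gives $a_k\in C\mathcal B_s$. By Lemma A.4, $a_k$ is within $C|\mathcal I|$ of $\zeta^k_{s'}$, where $\zeta^k$ is $C$ times an admissible path.

For $t\in\mathcal I$, set $G_t^{\mathcal I}=\sum_kv_k(\zeta_t^k)^\top$. This path is $C$-Lipschitz in $\tau_t$, and

$$\|G_t^{\mathcal I}w\|\le Ch_t(w),\qquad \|U_t-G_t^{\mathcal I}-\Pi_{E_s}U_s\|_F\le C|\mathcal I|.\tag{A.2}$$

Let $\mathcal I_0\supset\dots\supset\mathcal I_J=\{t\}$ be the dyadic intervals containing $t$, with left endpoints $s_j$. Let $\Pi_j$ project onto $E_{s_0}+\dots+E_{s_j}$. Define

$$A_t=\Pi_0U_t+\sum_{j<J}(\Pi_{j+1}-\Pi_j)\big(U_t-G_t^{\mathcal I_j}\big).$$

Its range lies in that of $\Pi_J$, which proves the claim about spans. Since $\Pi_0=P_0$, we also have $A_0=U_0$.

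Next,

$$U_t-A_t=(I-\Pi_J)U_t+\sum_{j<J}(\Pi_{j+1}-\Pi_j)G_t^{\mathcal I_j}.$$

The summands have orthogonal ranges, and $E_t\subseteq\operatorname{range}\Pi_J$. Lemma A.3 and Equations A.1 and A.2 give $\|(U_t-A_t)x_y\|^2\le CJe_y^2$ for each column $y$ of $Z_t$.

Finally, consider the $j$th summand of $A_t$ as $t$ runs through $\mathcal I_j$. It vanishes on the left half. On the right half, the projector $\Pi_{j+1}-\Pi_j$ is constant and annihilates $E_{s_j}$. There the summand is $C$-Lipschitz in $\tau_t$ and, by Equation A.2, has norm at most $C|\mathcal I_j|$. Its variation, including the jumps at both ends, is at most $C|\mathcal I_j|$. Each level therefore contributes at most $C\theta_T$, and $\Pi_0U_t$ contributes at most $M$. ∎

### A.3 A SPARSIFIED KALMAN FILTER

**Lemma A.6 (Fine shadow).** *There are $d\times r$ matrices $A_t'$ with $A_0'=U_0$ such that*

$$\sum_t\|Z_t-A_t'X_t\|_F^2\le S+5\varepsilon B,\qquad \sum_t\|A_t'-A_{t-1}'\|_F\le\Lambda B.$$

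*The range of $A_t'$ lies in the span of $\operatorname{range}P_0$ and at most $\Lambda$ columns from rounds up to $t$.*

*Proof.* Put $D_t=U_t-A_t$ and $Z_t'=Z_t-A_tX_t$, so that $Z_t'-D_tX_t=(I-P_t)Z_t$. Let

$$q_t=\|D_t-D_{t-1}\|_F+\|Z_t'\|_F^2+B/T.$$

By Lemma A.5, $q:=\sum_tq_t\le KB$ for some $K=CJ\ge1$. Set $\omega=K/\varepsilon$ and $m=\lceil2r(J+1)K/\varepsilon\rceil$.

*The filter.* Define $\Sigma_0=0$ and

$$\Sigma_t^-=\Sigma_{t-1}+\omega q_tI,\qquad \Sigma_t^{-1}=(\Sigma_t^-)^{-1}+X_tX_t^\top,\qquad \delta_t=\operatorname{tr}(\Sigma_t^--\Sigma_t).$$

Then $\sum_t\delta_t\le r\omega q$. Write $\|F\|_\Sigma^2=\operatorname{tr}(F\Sigma^{-1}F^\top)$. For a matrix $D$, let

$$\mathcal F_t(D)=D+(Z_t'-DX_t)X_t^\top\Sigma_t .$$

This minimizes $\|D'-D\|_{\Sigma_t^-}^2+\|Z_t'-D'X_t\|_F^2$ over $D'$. Call the minimum $\mathcal E_t(D)$. Completing the square gives, for every $D'$,

$$\mathcal E_t(D)+\|\mathcal F_t(D)-D'\|_{\Sigma_t}^2=\|D-D'\|_{\Sigma_t^-}^2+\|Z_t'-D'X_t\|_F^2.\tag{A.3}$$

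Put $\nu=Z_t'-DX_t$ and $\Omega=I+X_t^\top\Sigma_t^-X_t$. The Woodbury identity gives

$$\mathcal E_t(D)=\operatorname{tr}(\nu\Omega^{-1}\nu^\top),\quad \mathcal F_t(D)-D=\nu\Omega^{-1}X_t^\top\Sigma_t^-,\quad \delta_t=\|\Omega^{-1/2}X_t^\top\Sigma_t^-\|_F^2 .$$

Consequently,

$$\|\mathcal F_t(D)-D\|_F^2\le\mathcal E_t(D)\,\delta_t.\tag{A.4}$$

Started at $0$, the filter is linear in the data. Its value at time $t$ is $\sum_iy_i'c_{i,t}$, where $y_i'$ runs over the columns of $Z_1',\dots,Z_t'$ and the $c_{i,t}$ are row vectors.

Run the same filter on scalar data $a=(a_i)$ supported on the columns of an interval $\mathcal I$ ending at $t$. Equation A.3 with $D'=0$ telescopes to $\sum_{s\in\mathcal I}\mathcal E_s+\|\sum_ia_ic_{i,t}\|_{\Sigma_t}^2\le\|a\|^2$. Equation A.4 then gives $\|\sum_ia_ic_{i,t}\|^2\le\|a\|^2\delta(\mathcal I)$, where $\delta(\mathcal I)=\sum_{s\in\mathcal I}\delta_s$. These are operator norm bounds for maps of rank at most $r$, so

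$$\sum_{i\in\mathcal I}\|c_{i,t}\|_{\Sigma_t}^2\le r,\qquad \sum_{i\in\mathcal I}\|c_{i,t}\|^2\le r\,\delta(\mathcal I).\tag{A.5}$$

Here $i\in\mathcal I$ means that column $i$ arrives during $\mathcal I$.

*Sampling.* Ignore the terms with $y_i'=0$. Let $\mathcal I(t)=(t-2^k,t]$, where $2^k$ is the largest power of two dividing $t$. Each round lies in at most $J+1$ of these intervals, and those that contain it are nested.

Start with $p_{i,0}=1$. In round $t$, set

$$p_{i,t}=\min\{1,\ m\|y_i'\|^2/q(\mathcal I(t))\}\quad\text{for }i\in\mathcal I(t),$$

where $q(\mathcal I)=\sum_{s\in\mathcal I}q_s$, and leave the other values unchanged. Then $p_{i,t}$ is nonincreasing in $t$. For independent uniform $\vartheta_i\in[0,1]$, the weights $w_{i,t}=\mathbf 1[\vartheta_i\le p_{i,t}]/p_{i,t}$ are independent martingales. Define

$$\tilde D_t=\sum_iw_{i,t}y_i'c_{i,t}=\mathcal F_t(\tilde D_{t-1})+\Xi_t,\qquad \Xi_t=\sum_{i\in\mathcal I(t)}(w_{i,t}-w_{i,t-1})y_i'c_{i,t}.$$

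The perturbation $\Xi_t$ has conditional mean zero. Since $\mathbb E(w_{i,t}-w_{i,t-1})^2\le1/p_{i,t}-1$, Equation A.5 gives

$$\mathbb E\|\Xi_t\|_{\Sigma_t}^2\le\frac{r\,q(\mathcal I(t))}m,\qquad \mathbb E\|\Xi_t\|_F^2\le r\,q(\mathcal I(t))\,\delta(\mathcal I(t)).\tag{A.6}$$

*Loss and length.* Write $\mathcal E_t=\mathcal E_t(\tilde D_{t-1})$ and $V_t=\mathbb E\|\tilde D_t-D_t\|_{\Sigma_t}^2$, with $V_0=0$. Combine Equation A.3 with the inequality $\|F+F'\|_{\Sigma+\Sigma'}^2\le\|F\|_\Sigma^2+\|F'\|_{\Sigma'}^2$. This yields

$$\mathbb E\mathcal E_t+V_t\le V_{t-1}+q_t/\omega+\|(I-P_t)Z_t\|_F^2+\mathbb E\|\Xi_t\|_{\Sigma_t}^2 .$$

As $X_tX_t^\top\preceq\Sigma_t^{-1}$, it follows that

$$\mathbb E\sum_t\|Z_t'-\tilde D_tX_t\|_F^2\le\sum_t\mathbb E\big(\mathcal E_t+\|\Xi_t\|_{\Sigma_t}^2\big)\le S+\frac q\omega+\frac{2r(J+1)q}m\le S+2\varepsilon B .$$

By Equations A.4 and A.6 and Cauchy–Schwarz, the expected length of $\tilde D$ is at most

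$$\sqrt{3B\,r\omega q}+(J+1)rq\sqrt\omega\le\Lambda B.$$

*Choosing an outcome.* The interval $(0,t]$ is a union of at most $J$ intervals $\mathcal I(s)$ with $s\le t$. Hence at most $mJ$ terms of $\tilde D_t$ survive in expectation. We bound three failure probabilities.

- By Chernoff's bound, more than $6mJ$ terms survive at some time with probability at most $2^{J-6mJ}\le\varepsilon/8$.
- By Markov's inequality, the length exceeds $8\Lambda B/\varepsilon$ with probability at most $\varepsilon/8$.
- The loss exceeds $(1+\varepsilon)(S+2\varepsilon B)$ with probability at most $1/(1+\varepsilon)\le1-\varepsilon/2$.

Fix an outcome avoiding all three events, and put $A_t'=A_t+\tilde D_t$. Each surviving column has the form $y-A_sx_y$ with $s\le t$. Lemma A.5 now gives the claim about spans. ∎

### A.4 FROM MATRICES TO PROJECTORS

*Proof of Theorem 5.1.* Let $E_*$ be spanned by $\operatorname{range}P_0$ and the first $d_0=\lceil C\log 2n\rceil$ coordinate vectors. If $d\le d_0$, take $E_*=\mathbb R^d$ and $P'=P$.

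Otherwise, draw a uniformly random orthonormal $r$-frame $W$ in the first $d_0$ coordinates. The inner product of one of its columns with a fixed unit vector exceeds $1/(2r)$ in absolute value with probability at most $2e^{-d_0/(8r^2)}$. By a union bound, some $W$ satisfies $\|W^\top\Pi_{\operatorname{range}A_t'}\|_2\le\frac12$ for all $t$. Define

$$F_t=A_t'+\varepsilon W(I-U_t^\top A_t').$$

Then $\|F_tx\|^2\ge\frac12\big(\|A_t'x\|^2+\varepsilon^2\|x-U_t^\top A_t'x\|^2\big)$. Hence

$$\|A_t'x\|\le\sqrt2\,\|F_tx\|,\qquad \|x\|\le(2/\varepsilon)\|F_tx\|.\tag{A.7}$$

So $F_t$ has rank $r$. Let $P_t'$ project onto its range. We have $P_0'=P_0$, and claim 1 holds.

For a column $y$ of $Z_t$, we have $y-F_tx_y=(I-\varepsilon WU_t^\top)(y-A_t'x_y)$. The loss of $P'$ is therefore at most $(1+\varepsilon)^2(S+5\varepsilon B)$. Rescaling $\varepsilon$ gives claim 2.

Finally,

$$\|(F_t-F_{t-1})x\|\le2\|A_t'-A_{t-1}'\|_F\|x\|+\|U_t-U_{t-1}\|_F\|A_t'x\|.$$

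Together with Equation A.7, this gives

$$\|(I-P_{t-1}')P_t'\|_2\le(4/\varepsilon)\|A_t'-A_{t-1}'\|_F+2\|U_t-U_{t-1}\|_F.$$

The distance $\|P_t'-P_{t-1}'\|_F$ is at most $\sqrt{2r}$ times the left side, which proves claim 3. ∎

## B PROOF OF TRACKING

### B.1 TRUNCATION

**Lemma B.1.** *Let $Y=H+G$, where $H$ is the head of $Y$. For any state, write $\ell(Y)=\|(I-P)Y(I-Q)\|_F^2$. Then*

$$\big|\ell(Y)-\ell(H)-\|G\|_F^2\big|\le\varepsilon\,\ell(H).$$

*Proof.* The map $\mathcal TY=PY+YQ-PYQ$ is an orthogonal projection whose values have rank at most $2r$. Since $\langle H,G\rangle=0$,

$$\ell(Y)=\ell(H)+\|G\|_F^2-\|\mathcal TG\|_F^2-2\langle\mathcal TH,G\rangle.$$

The rank bound gives $\|\mathcal TG\|_F\le\sqrt{2r}\|G\|_2$. Now compress $\mathcal TH$ to the row and column spaces of $G$. This compression annihilates $H$, so the result has Frobenius norm at most $\|\mathcal TH-H\|_F=\sqrt{\ell(H)}$ and rank at most $2r$. Thus $|\langle\mathcal TH,G\rangle|\le\sqrt{2r\ell(H)}\,\|G\|_2$.

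By Eckart–Young, $\ell(H)\ge(k_0-2r)\|G\|_2^2$, so $2r\|G\|_2^2\le\varepsilon^2\ell(H)/9$. Substituting gives the claim. ∎

### B.2 MULTISCALE WEIGHTS

**Lemma B.2.** *For every path $c_t^*\in\mathcal C_t$ from $z_0$ of length $M^*$,*

$$\sum_tk_t^{\rm root}\le(1+\varepsilon)\sum_tf_t(c_t^*)+O\big(\varepsilon^{-1}L^2\log(nN)\big)\big(M^*+\Delta_0n^{-2}\big).$$

*Proof.* Fix a node $v$ of depth $j$. Let $\pi_t(w)$ be the bracket in Equation 2, and let $\mathcal Z_t\le1$ be the normalizer. Since $\sum_w\pi_t(w)\le1$, Jensen's inequality gives

$$\sum_wp_t(w)k_t^w\le-\eta_j^{-1}\ln\mathcal Z_t.$$

Both $p_{t-1}(w)$ and $p_t(w)$ are at least $(1-\alpha)p_{t-1}(w)e^{-\eta_jk_t^w}$, and these numbers sum to at least $\mathcal Z_t-\alpha$. The total variation distance between $p_{t-1}$ and $p_t$ is therefore at most $\alpha-\ln\mathcal Z_t$. The leaves below $v$ have diameter at most $4\Delta_j$. By convexity of $W_1$,

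$$k_t^v\le-(1+\beta)\eta_j^{-1}\ln\mathcal Z_t+4\Delta_j\alpha.\tag{B.1}$$

For a fixed child $w$, we have $-\ln\mathcal Z_t=\eta_jk_t^w+\ln(p_t(w)/\pi_t(w))$. Summing over rounds $a,\dots,b$ and using $\pi_t\ge(1-\alpha)p_{t-1}$ gives

$$-\sum_{t=a}^b\ln\mathcal Z_t\le\eta_j\sum_{t=a}^bk_t^w+2\alpha(b-a+1)+\ln(N/\alpha).\tag{B.2}$$

The last term can be omitted if $p_{a-1}(w)=1$.

Now lift the comparator to the tree. Begin with all entries equal to $z_0$. In round $t$, for $j=1,\dots,L$ in order, reset $c^j$ to $c_t^*$ if $\operatorname{dist}(c^j,c_t^*)>\Delta_j$ or if $c^{j-1}$ was just reset. The result is a leaf, because $c^{j+1}$ is a position the comparator has occupied since the last reset of $c^j$. The numbers of resets satisfy $R_0=0$ and $R_j\le R_{j-1}+M^*/\Delta_j$, so $R_j\le2M^*/\Delta_j$.

Let $K_j$ be the sum over $t$ of the cost of the lift's depth-$j$ node. Apply Equations B.1 and B.2 between consecutive resets of $c^{j+1}$. Before the first reset, the term $\ln(N/\alpha)$ is absent. Since $R_{j+1}/\eta_j\le16M^*/\beta$,

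$$K_j\le(1+\beta)K_{j+1}+O(\beta^{-1})\big(M^*\ln(N/\alpha)+\Delta_0\alpha T\big).$$

The functions $f_t$ are 2-Lipschitz, so $K_L\le\sum_tf_t(c_t^*)+2T\Delta_L$. Iterate, using $(1+\beta)^L\le1+\varepsilon$. ∎

### B.3 THE WHOLE ALGORITHM

*Proof of Theorem 5.2.* Let $z_t^*=(P_t,Q_t)$ and $B=\mathrm{Cost}(z^*)$. Write $\widehat{\mathrm{Miss}}$ for the loss on the heads $H_{t,i}$. Lemma B.1 gives $\widehat{\mathrm{Miss}}(z^*)\le2B$.

Apply Theorem 5.1 to $P_t$ with $Z_t=[H_{t,i}(I-Q_t)]_i$, obtaining $P_t'$. Then apply it to $Q_t$ with $Z_t=[H_{t,i}^\top(I-P_t')]_i$, obtaining $Q_t'$. The path $z'=(P',Q')$ satisfies

$$\widehat{\mathrm{Miss}}(z')\le\widehat{\mathrm{Miss}}(z^*)+O(\varepsilon)B,\qquad \mathrm{Rot}(z')\le\Lambda B.$$

Every column used lies in the column space or row space of a head that has already arrived. So $z_t'$ is within $n^{-3}$ of some $c_t^*\in\mathcal C_t$. This gives

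$$\sum_tf_t(c_t^*)\le\widehat{\mathrm{Miss}}(z')/\lambda+2n^{-2},\qquad M^*\le\Lambda B+2n^{-2}.$$

There are at most $(n+1)^{2s_*}$ pairs of supporting spaces, and each space has dimension at most $\Lambda$. A volume bound on the nets therefore allows $\log N\le\Lambda$.

Because the stream is fixed, $c_t$ has law $\mu_t^{\rm root}$. Equation 1 and the triangle inequality give $\mathbb E[\widehat{\mathrm{Miss}}/\lambda+\mathrm{Rot}]\le\sum_tk_t^{\rm root}$. By Lemma B.2,

$$\mathbb E\big[\widehat{\mathrm{Miss}}+\lambda\,\mathrm{Rot}\big]\le(1+\varepsilon)\widehat{\mathrm{Miss}}(z')+\lambda\Lambda_1(B+1/n),$$

where $\Lambda_1$ has the form $\Lambda$ and does not depend on $\lambda$.

Choose $\lambda=\varepsilon/\Lambda_1$. The right side is then at most $\widehat{\mathrm{Miss}}(z^*)+O(\varepsilon)(B+1/n)$. Dividing by $\lambda$ bounds the rotation. Applying Lemma B.1 to both the tracker and $z^*$ bounds the uncovered energy, since the tail energies cancel. ∎

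## C PROOF OF THE LIMITS

### C.1 TWO REDUCTIONS

In the *chart game*, a player holds $(A,b)\in\mathbb R^{m\times r}\times\mathbb R^r$ and pays $\|\Delta A\|_F+\|\Delta b\|$ to move. In each round it also pays the squared norms of some *residuals*, each of the form

$$(y_0+Ax_0)+\sum_{k=1}^rb_k(y_k+Ax_k).\tag{C.1}$$

An online player starts anywhere and keeps $\|A\|_2\le1$. The offline player starts and ends at the origin.

**Lemma C.1.** *Let $m\le2^r$. Suppose that in a $T$-round chart game, every online player has $\mathbb E\min\{1,\mathrm{cost}\}=\Omega(1)$, while the expected offline cost is $O(1/\Gamma)$. Then the conclusion of Theorem 5.3 holds, with one gradient per residual. The stream is fixed if the game's requests are.*

*Proof.* Write $z_0=(UU^\top,VV^\top)$ and play $E$ epochs. In each, draw a uniformly random orthonormal $m$-frame $F\perp U$ and a random unit vector $v\perp V$. Use gradients $Y=[U,F]\hat Y[V,v]^\top$. As $\hat Y$ varies, $[-A,I]\hat Y\binom{-b}1$ ranges over all residuals of Equation C.1.

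The comparator plays the ranges of $U+FA$ and $V+vb^\top$. Since $(I-P)[U,F]=(I-P)F[-A,I]$, and similarly on the right, its loss is at most the chart loss. Its rotation is at most $\sqrt2$ times the chart movement.

For the tracker, $\mathbb E\operatorname{tr}(F^\top PF)\le Rm/(d_1-r)$ at the start of the epoch, and likewise on the right. In large dimensions, both $F^\top PF\preceq\frac14I$ and $v^\top Qv\le\frac14$ hold with probability at least $\frac12$. Condition on this event.

While both bounds hold with $\frac12$ in place of $\frac14$, partition $G=[U,F]^\top(I-P)[U,F]$ into blocks and set $A=-G_{22}^{-1}G_{21}$. Define $b$ in the same way from $Q$. We have $G_{22}\succeq\frac12I$ and $\|G_{21}\|_2\le\frac12$. Hence $\|A\|_2\le1$ and $\|\Delta A\|_F\le4\|\Delta P\|_F$.

Positivity of the Schur complement gives $G\succeq\frac12[-A,I]^\top[-A,I]$. Using this on both sides, the tracker's loss is at least a quarter of the chart loss. If either bound ever fails, the tracker has rotated by at least $\frac14$, and we freeze the chart player. In all cases, the tracker pays at least $\frac14\min\{1,\text{chart cost}\}$ in the epoch. ∎

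A *bump* on $\mathbb R^k$ is a function $f(x)=w(\rho^2-\|x-\alpha\|^2)_+^2$, with $w>0$ and $\|\alpha\|\le2$. In a *bump game*, a player in the unit ball pays one bump per round, plus Euclidean movement.

**Lemma C.2.** *For $k\le r-1$, a $T$-round bump game can be simulated by a chart game with $m=1$ and at most $r+1$ residuals per round. Online costs decrease by at most a factor $2$. Offline costs increase by $O(1/T)$.*

*Proof.* Let $\gamma=T^{-2}$, and use only the first $k+1$ coordinates of $A$ and $b$. Write these as $(x,\gamma\zeta)$ and $\gamma\xi'$, respectively. Put $\xi=(x-\alpha,\zeta)$ and $D=\operatorname{diag}(1,\dots,1,-1)$. Let $K$ bound $\|\xi\|$ over $\|A\|_2\le1$. Use the residuals

$$\sqrt w\,(\xi^\top D\xi'-\rho^2),\qquad \sqrt w\,K(\xi_l'-\xi_l)\quad(1\le l\le k+1).$$

They are biaffine in $(A,b)$. Since $|\xi^\top D(\xi'-\xi)|\le K\|\xi'-\xi\|$, their squares sum to at least

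$$\tfrac w2\big(\|x-\alpha\|^2-\zeta^2-\rho^2\big)^2\ge f(x)/2.$$

Offline, take $\xi'=\xi$ and $\zeta^2=(\|x-\alpha\|^2-\rho^2)_+$. The loss is exactly $f(x)$, and the extra movement is $O(\gamma)$ per round. ∎

### C.2 STREAMS THAT OBSERVE THE TRACKER

*Proof of Theorem 5.3(a).* Put $\rho=1/T$.

For $r\ge2$, play the bump game on $\mathbb R^{r-1}$ with $w=\rho^{-3}$, centering each bump at the player's position. In each round, the player moves at least $\rho/2$ or pays at least $9\rho/16$. Its total cost is at least $\frac12$.

Offline, go to a uniformly random point in the ball of radius $s=T^{-(1-1/r)}$. Whenever a bump covers that point, step out and back at cost at most $2\rho$. The expected total is at most $2s+2(\rho/s)^{r-1}=4s$. Apply Lemmas C.2 and C.1.

For $r=1$, write $A=a$ and alternate the residuals

$$\rho^{-1/2}b\qquad\text{and}\qquad\rho^{-3/2}\big((a-\alpha)b-\rho^2\big),$$

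where $\alpha$ is the player's value of $a$ between the two rounds. If a pair of rounds cost less than $\rho/16$, it would end with $|a-\alpha|,|b|\le\rho/2$. The second loss would then be at least $9\rho/16$, a contradiction. So the total cost is $\Omega(1)$.

Offline, rest at $(a^*,0)$, with $a^*$ uniform in $[-s,s]$ and $s=T^{-1/2}$. Reaching a zero of the second residual and returning costs at most $4\rho^2/\max\{\rho,|a^*-\alpha|\}$. The expected total is

$$O\big(s+T\rho^2s^{-1}\log T\big)=O(T^{-1/2}\log T).$$

Apply Lemma C.1. ∎

### C.3 DEPENDENCE ON THE HORIZON

*Proof of Theorem 5.3(b).* Let $m_j=\lfloor(j+12)^2/16\rfloor\ge10$ for $j\ge1$. Take the largest $h$ with $\prod_{j\le h}m_j\le T$, so that $h=\Omega(\log T/\log\log T)$. Any remaining rounds have zero loss. Define $c_h=\frac12$ and $c_{j-1}=2c_j/m_j$.

Place the leaves of a binary tree of height $h$ at the points $\sum_j4\omega_jc_{j-1}\in[0,\frac12]$, for $\omega\in\{0,1\}^h$. Two leaves whose lowest common ancestor has height $j$ are at distance between $2c_{j-1}$ and $6c_{j-1}$.

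A *block* at a leaf is one round that charges $c_0$ at that leaf only. A block at a node of height $j$ consists of $m_j$ independent blocks, each at a uniformly random child. Staying at any leaf below the node costs $c_j$ in expectation. Play one block at the root.

*Online cost on the leaves.* Let $\Phi_t(x)$ be the expected cost of staying at leaf $x$ from round $t$ onward, given the requests through round $t$. Take two leaves whose lowest common ancestor has height $j$. By symmetry, only the running block of height $j-1$ contributes differently to their values. It contributes between $0$ and $c_{j-1}+\dots+c_0\le2c_{j-1}$. Hence $\Phi_t$ is 1-Lipschitz, and the same estimate gives $\Phi_t\le2c_h=1$. By backward induction, moving never helps, so every online player pays at least $\frac12$ in expectation.

*Offline cost.* At the start of a block, move into the child that receives fewer sub-blocks, and recurse. A sum of $m_j$ random signs has expected absolute value at least $\sqrt{m_j}/2$. The expected cost $o_j$ from any starting leaf below the node therefore satisfies

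$$o_j\le\big(m_j/2-\sqrt{m_j}/4\big)o_{j-1}+6c_{j-1}.$$

Dividing by $c_j$,

$$\frac{o_j}{c_j}\le\Big(1-\frac2{j+12}\Big)\frac{o_{j-1}}{c_{j-1}}+\frac{384}{(j+12)^2}.$$

Induction gives $o_j/c_j\le384/(j+12)$. Including the return to $0$, the offline cost is $O(1/h)$.

*From leaves to bumps.* Let $x^-<x^0<x^+$ be a requested leaf and its neighbors, using $\pm2$ beyond the ends. Use the bump

$$f(x)=c_0\left(\frac{[(x-x^-)(x^+-x)]_+}{(x^0-x^-)(x^+-x^0)}\right)^2 .$$

It agrees with the request at every leaf, so the offline bound carries over.

Cut all gaps between leaves at a common uniformly random fraction in $[\frac13,\frac23]$. Round each $x\in[-1,1]$ to the leaf in its piece. Expected movement grows by a factor of at most $3$. By concavity of the quadratic, $f\ge c_0/9$ on the piece of $x^0$, so losses grow by a factor of at most $9$.

Let a leaf player follow a bump player in this way, and freeze just before the round in which the bump player's total cost exceeds $1$. Since $\Phi_t\le1$,

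$$\tfrac12\le9\,\mathbb E\min\{1,\mathrm{cost}\}+\Pr(\mathrm{cost}>1)\le10\,\mathbb E\min\{1,\mathrm{cost}\}.$$

Apply Lemmas C.2 and C.1. ∎

### C.4 DEPENDENCE ON THE RANK

*Proof of Theorem 5.3(c).* Put $h=r-1$, $m=2^h$, $K=3\cdot12^h$ and $X_j=K^{h-j}$. We use $h$ columns of $A$ as workspace to force the last column onto hyperplanes of $\mathbb R^m$.

For $x\in\mathbb R^r$, $y\in\mathbb R^m$ and $\mathcal J\subseteq[m]$, the *violation* is $\|(Ax-y)_{[m]\setminus\mathcal J}\|$. We define a request sequence $\mathrm{Test}_j(x,y,\mathcal J)$ whenever $|\mathcal J|\le2^j$, $\|x\|\le2X_j$, and $x$ is supported on coordinates greater than $j$.

- $\mathrm{Test}_0$ is the single residual $w\big(Ax-y-X_{-1}b_1\mathbf 1_{\mathcal J}\big)$.
- For $j\ge1$, partition $\mathcal J$ into sets $\mathcal J_1,\mathcal J_2$ of size at most $2^{j-1}$, and put $x'=X_{j-1}e_j$. Repeat $3K$ times the cycle consisting of $\mathrm{Test}_{j-1}(x',0,\mathcal J_1)$ and $\mathrm{Test}_{j-1}(x-x',y,\mathcal J_2)$.

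A violation $v$ in $\mathrm{Test}_0$ causes loss at least $w^2v^2\ge v-1/(4w^2)$. Add $1/(4w^2)$ to the online cost of each round, and choose $w$ so that these additions total at most $1/32$.

*Online cost of a test.* We claim that if $\mathrm{Test}_j$ costs $\chi$, then its initial violation is at most $4X_j\chi$. The violation is $2X_j$-Lipschitz in $A$, which proves the case $j=0$.

For $j\ge1$, the violation is at most the sum of the violations of the two subtests. By induction and the Lipschitz bound, it is at most $6X_{j-1}\chi'$ at the start of a cycle of cost $\chi'$. Some cycle has $\chi'\le\chi/(3K)$, so the violation there is at most $2X_j\chi$. Earlier movement accounts for at most another $2X_j\chi$.

*Offline cost of a test.* Suppose the violation is zero, $\|Ax-y\|\le\sigma$, and both $b$ and the first $j$ columns of $A$ are zero. For $j=0$, setting $b_1$ and restoring it costs $H_0\le2\sigma/X_{-1}$.

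For $j\ge1$, set column $j$ to $(Ax-y)_{\mathcal J_1}/X_{j-1}$ and restore it after the test. Both subtests then satisfy the same hypotheses, so

$$H_j\le2\sigma/X_{j-1}+6KH_{j-1}.$$

Thus $H_jX_{j-1}/\sigma\le2(1+6+\dots+6^j)\le3\cdot6^j$, which gives $H_h\le\sigma/m$.

*The stream.* Draw independent signs $\xi_1,\dots,\xi_m$. For $k=1,\dots,m$, run $\mathrm{Test}_h(e_r,\ \xi_ke_k/m,\ [m]\setminus\{k\})$. This takes $m(6K)^h=2^{O(r^2)}$ rounds.

Offline, set $Ae_r=\xi/m$ and take $\sigma=m^{-1/2}$. The total cost is at most $3\sigma=O(2^{-r/2})$.

Online, each test starts with violation at least $1/m$ with probability at least $\frac12$. With probability at least $\frac13$, this happens for at least $m/4$ tests. The cost is then at least $\frac1{16}-\frac1{32}$. Apply Lemma C.1. ∎
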